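# Locating a Selection Boundary: The Simulation Cost of Bounded-Influence Inference via Distributional Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The OASIS pseudo-posterior weights $N$ prior draws by the maximum mean discrepancy (MMD) between $n$ observations and $M$ simulated observations per draw. We determine how fast it can contract, optimizing over kernels, in one explicit model of survey selection: a uniform population in $[0,1]^d$ whose detection probability jumps across a sphere with unknown centre. The exact posterior contracts at rate $1/n$.

We assume $n\le M\le n^{d+1-\epsilon}$, $\log N=n^{o(1)}$, and a deterministic continuous kernel and deterministic temperature $\tau$. We also impose a bounded-influence condition, which holds for every kernel bounded by one when $\tau^2\ge n^{-6/5}$. On average over the prior, no such kernel gives a rate faster than $(nM\log(NM))^{-1/3}$ for $d=1$, or faster than $n^{-1/2}(n/M)^{1/(2d)}$, up to powers of $\log(NM)$, for $d\ge2$. Gaussian kernels attain these rates when $N\ge n^{d+1}$. Approaching the posterior rate therefore takes $n^{d+1-o(1)}$ simulated observations per particle.

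The influence condition cannot simply be deleted. For $d=1$ we construct a kernel that violates it and attains $\log n/n$ with $M=n$ and polynomially many particles.

## 1 Introduction

Survey catalogs often have sharp edges, caused by detection cuts or changes of depth. An edge is very informative about its own position: a likelihood analysis of $n$ objects locates it to within $1/n$ [13].

Farahi, Zhou and Vashistha [1] propose OASIS for inference under selection and other observational effects. The method passes each simulation through the observation model and compares it with the data in MMD. They prove consistency when $\tau\to0$ and $\tau^2\gg n^{-1/2}+M^{-1/2}$. Their experiments use $M\approx n$ and a temperature rule with $\tau^2$ of order $1/n$. They name the kernel and the temperature as choices on which performance depends.

We ask how much can be gained by optimizing these choices. A characteristic kernel loses no information about a distribution, so one might expect a well-designed kernel to recover the accuracy of the likelihood. Simulation noise prevents this, even when the kernel is designed with full knowledge of the model.

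**Contributions.** For a spherical selection boundary we prove a lower bound that holds for all kernels under a bounded-influence condition. We match it with Gaussian kernels, up to constants for $d=1$ and up to logarithms for $d\ge2$. We also give an example that beats the bound once the condition is removed.

## 2 The Selection Model

**Context.** Latent objects are uniform on $[0,1]^d$. An object is recorded with probability $1$ if it lies within distance $1/4$ of $\theta$, and with probability $1/2$ otherwise. The law $P_\theta$ of a recorded object has density
$$p_\theta(y)\propto1+\mathbf 1\{|y-\theta|\le1/4\},\qquad \tfrac23\le p_\theta\le2 .$$
The prior is uniform on $\Theta=[0.4,0.6]^d$, and the data $Y_1,\dots,Y_n$ are i.i.d. from $P_{\theta^\star}$. The model is correctly specified, identifiable and weakly continuous, as [1] requires.

The squared Hellinger distance, the Kullback–Leibler divergence and the second moment of the log-likelihood ratio are all of order $|\theta-\theta'|$. Hence the exact posterior contracts at rate $1/n$ [14, Theorem 2.4].

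**Notation.** Put $\ell=\log(NM)$. Constants $c,C$ may change between occurrences. Inner products are in $L^2([0,1]^d)$ unless subscripted by $k$, which refers to kernel mean embeddings. For a signed measure or density $\mu$, write $\mu f=\int f\,d\mu$ and $K\mu(y)=\int k(x,y)\,\mu(dx)$. "With high probability" means with probability tending to one as $n\to\infty$.

**Inference Method.** Draw $\theta_1,\dots,\theta_N$ from the prior. For each draw, simulate an independent batch of $M$ objects from $P_{\theta_j}$, with empirical measure $\widehat P_j$, and put $\xi_j=\widehat P_j-P_{\theta_j}$. The pseudo-posterior is
$$\Pi=\sum_jw_j\delta_{\theta_j},\qquad w_j\propto\exp\Big\{-\frac{\|\widehat P_j-\widehat P_{\rm obs}\|_k^2}{2\tau^2}\Big\}.$$
Expanding the square gives
$$w_j\propto\exp\Big\{\alpha_j+\sum_{l=1}^nh_j(Y_l)\Big\},\qquad h_j=\beta K\widehat P_j,\qquad\beta=\frac1{n\tau^2},\tag{1}$$
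where $\alpha_j$ does not involve the data. Thus $h_i-h_j$ is the influence of one observation on $\log(w_i/w_j)$.

**Relation to Literature.** The weighting rule is that of K2-ABC [2]. Concentration bounds are known for MMD-Bayes [3] and for discrepancy-based approximate Bayesian computation (ABC) [4]. Frazier et al. [5] study simulated losses and find that batches proportional to $n$ are typically what the standard rate calls for. Nguyen [6] obtains nonparametric minimax rates for summary-based ABC, in one case with polynomially enlarged batches. These results do not limit what the best kernel can do at a density jump.

The closest lower bounds concern likelihood-free testing. Huang and Meyn [7] and Gerber and Polyanskiy [8] found trade-offs governed by the product $nM$, which also appears in our rates for $d\le2$. Kernel versions appear in [9], and lower bounds for estimating the MMD itself in [10]. The testing bounds are worst-case statements over large classes of unknown distributions. Here the model is fixed, parametric and known when the kernel is chosen, so there is no information-theoretic obstacle to the rate $1/n$. The obstacle lies in the form of the pseudo-posterior. In testing, the suboptimality of a fixed kernel and the benefit of a shrinking bandwidth are known [11, 12]. We know of no earlier contraction lower bound for this kind of model that is uniform over kernels.

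## 3 Theoretical Guarantees

The rate is
$$\delta_*=\begin{cases}(nM\ell)^{-1/3},&d=1,\\[2pt] n^{-1/2}(n/M)^{1/(2d)},&d\ge2.\end{cases}$$
We prove three results: *(i) a lower bound* over kernels, *(ii) attainment* by Gaussian kernels, and *(iii) a counterexample* without bounded influence. Appendix A lists the assumptions, Appendix B justifies the influence condition, and Appendices C and D contain the proofs.

Several ingredients are standard. We use the entropy proof of a level-one inequality [15], interpolation of softmax weights [16], an exponential inequality for U-statistics [17], and the Fourier decay of balls and spheres [19]. Averaging over the location of a perturbation follows Ingster's approach to testing (see [8]). The main new step uses each particle's own simulation noise as a test function. It shows that the more a kernel amplifies fine structure, the less weight the data can move between particles.

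### 3.1 A Lower Bound over Kernels

**Theorem 3.1 (Lower bound).** *Suppose Assumptions A.1–A.3 hold. Let $\delta=o(\delta_*)$ if $d=1$, and $\delta\le\ell^{-5}\delta_*$ if $d\ge2$. Then*
$$\int_\Theta\mathbb E_{\theta^\star}\,\Pi\big(|\theta-\theta^\star|\le\delta\big)\,d\theta^\star\longrightarrow0 .$$

The kernel may change with $n$ and need not be translation invariant. The proof uses only the form (1), with arbitrary data-free $\alpha_j$, so it also covers the unbiased MMD estimator.

The following heuristic explains the rate for $d\ge2$. Moving $\theta$ by $t$ changes the Fourier coefficient at frequency $\omega$ by about $t|\omega|^{-(d-1)/2}$. A batch resolves changes of size $M^{-1/2}$, so the usable frequencies end at the $L$ solving $t^2L^{1-d}=1/M$. The data detect the move through these frequencies when $nt^2L\gtrsim1$, that is, when $t\gtrsim\delta_*$.

### 3.2 Attainment and the Critical Simulation Budget

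**Theorem 3.2 (Attainment).** *Suppose Assumption A.1 holds and $N\ge n^{d+1}$. Let $k(x,y)=\exp\{-|x-y|^2/(2b^2)\}$, where*

- *$b=\delta_*$ and $\tau^2=C_0b^2$, with $C_0$ a large constant, if $d=1$;*
- *$b=(n/M)^{1/d}$ and $\tau^2=1/M$, if $d\ge2$.*

*Then Assumptions A.2 and A.3 hold, and for every $\theta^\star\in\Theta$,*
$$\Pi\big(|\theta-\theta^\star|>T_n\delta_*\big)\xrightarrow{P}0 .$$
*Here $T_n\to\infty$ is arbitrary if $d=1$, and $T_n=\ell$ if $d\ge2$.*

At $M=n$, the best rate under our assumptions is therefore exactly $n^{-2/3}(\log N)^{-1/3}$ in one dimension. In two or more dimensions it is $n^{-1/2}$ up to logarithms, so the sharp edge brings no polynomial gain over a regular model.

**Corollary 3.3.** *Under Assumptions A.1–A.3 there is $c>0$ such that the prior-averaged expected mass within $n^{-1+c}$ of $\theta^\star$ tends to zero. Conversely, with $M=\lfloor n^{d+1-\epsilon}\rfloor$ and $N=n^{d+1}$, a Gaussian kernel satisfies these assumptions and contracts at rate $n^{-1+\epsilon}$ or faster.*

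This follows by substituting into $\delta_*$. The critical batch size is $n^2$ for a window on a line and $n^3$ for a circular field in the plane.

### 3.3 Faster Contraction without Bounded Influence

**Theorem 3.4.** *Let $d=1$, $M=n$ and $\tau=n^{-3}$. There are a constant $C$ and deterministic, continuous, characteristic kernels $k_n$ bounded by one such that, with $N=\lceil n^C\rceil$ and for every $\theta^\star\in\Theta$,*
$$\Pi\big(|\theta-\theta^\star|>C\log n/n\big)\xrightarrow{P}0 .$$

In this construction, a rare simulated object names a candidate boundary. Its kernel row then checks that both the batch and the data have an edge there. The kernel is artificial, but it shows that Theorem 3.1 is false under Assumptions A.1 and A.2 alone.

## 4 Conclusion

Simulating the selection mechanism gives the correct target distribution, but it does not give the accuracy of the likelihood. For a spherical boundary and bounded influence, the loss is polynomial in $n$ until the batch size approaches $n^{d+1}$. Neither kernel design nor $\exp(n^{o(1)})$ particles changes this exponent.

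**Limitations.** The lower bound concerns pseudo-posterior mass, and point estimates derived from it may be more accurate. It assumes independent batches and a deterministic kernel and temperature. It therefore covers temperatures of the order used in [1], but not the data-dependent tuning rules themselves. For $d\ge2$ a logarithmic gap remains. We do not claim that Assumption A.3 is the weakest possible.

## Appendix A: Assumptions

**Assumption A.1 (Budgets).** The dimension $d$ and $\epsilon\in(0,1)$ are fixed, $n\le M\le n^{d+1-\epsilon}$, and $\ell=n^{o(1)}$.

For some $c>0$ and large $n$, this gives
$$n^c\le n\delta_*\le\sqrt n,\qquad M\delta_*^{d+1}\to0 .\tag{2}$$

**Assumption A.2 (Kernel).** The kernel is continuous and positive semidefinite, with $|k|\le1$. Both $k$ and $\tau$ are deterministic, and may depend on $n,M,N$ and the model.

The bound $|k|\le1$ is a normalization, since only $k/\tau^2$ matters.

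**Assumption A.3 (Bounded influence).** Let $\eta=1/\ell$ if $d\le2$, and $\eta=(n\delta_*)^{-1/2}$ if $d\ge3$.

1. $\tau^2\ge1/(M\sqrt n)$.
2. With high probability, $\|h_i-h_j\|_\infty\le\eta$ for all pairs with $|\theta_i-\theta_j|\le\delta_*$.

By (2), $\eta\le1/\ell$ for large $n$ in every dimension.

## Appendix B: Justification of the Influence Assumption

**Proposition B.1.** *Under Assumptions A.1 and A.2, Assumption A.3 holds if $\tau^2\ge\ell^2n^{-3/2}$ for $d\le2$, or if $\tau^2\ge\ell n^{-5/4}$ for $d\ge3$. In particular, it holds whenever $\tau^2\ge n^{-6/5}$.*

*Proof.* Part 1 follows from $M\ge n$. Since $\mathbb E\|\xi_j\|_k\le M^{-1/2}$, McDiarmid's inequality gives $\max_j\|\xi_j\|_k\le C\sqrt{\ell/M}$ with high probability. Also $\|K\xi_j\|_\infty\le\|\xi_j\|_k$ and $\|K(p_\theta-p_{\theta'})\|_\infty\le C|\theta-\theta'|$. The pairs in part 2 therefore satisfy $\|h_i-h_j\|_\infty\le C\sqrt\ell\,n^{-3/2}\tau^{-2}$, which is $o(\eta)$ by (2). ∎

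## Appendix C: Auxiliary Results

Bernstein's inequality gives $|\xi_jf|\le C(\|f\|_2\sqrt{t/M}+\|f\|_\infty t/M)$ with probability at least $1-2e^{-t}$. A union bound and integration yield
$$\mathbb E\max_{j\le N}|\xi_jf|^2\le C\big(\ell\|f\|_2^2/M+\ell^2\|f\|_\infty^2/M^2\big).\tag{3}$$

**Lemma C.1 (Quadratic deviations).** *Let $\bar X,\bar X'$ be the averages of $M$ i.i.d. copies of a centred pair $(X,X')$ in a Hilbert space. Suppose $\|X\|,\|X'\|\le B$, both covariance operators have norm at most $\lambda$, and $\mathbb E\|X\|^2\le s^2$. If $1\le t\le M\lambda/B^2$, then with probability at least $1-Ce^{-t}$,*
$$\big|M\langle\bar X,\bar X'\rangle-\mathbb E\langle X,X'\rangle\big|\le C(s\sqrt{\lambda t}+\lambda t).$$

*Proof.* By [17, Theorem 3.3] and decoupling [18], the off-diagonal sum of a bounded symmetric canonical kernel $G$ over $M$ i.i.d. variables is, with this probability, at most
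$$C\Big(M\|G\|_2\,t^{1/2}+M\|G\|_{\rm op}\,t+\sqrt M\sup_x\|G(x,\cdot)\|_2\,t^{3/2}+\|G\|_\infty t^2\Big)$$
in absolute value. For the symmetrization of $\langle X_1,X_2'\rangle$, the four norms are at most $s\sqrt\lambda$, $\lambda$, $B\sqrt\lambda$ and $B^2$. Bernstein's inequality bounds the centred diagonal sum by $C(Bs\sqrt{Mt}+B^2t)$. Divide by $M$ and use $B^2t\le M\lambda$. ∎

**Lemma C.2 (Response to one observation).** *Consider at most $N$ weights of the form (1), with fixed $\alpha_j,h_j$ and $\|h_i-h_j\|_\infty\le\eta\le1$. Let the data have a density $p$ with values in $[2/3,2]$. Put*
$$\pi_j(p)=\mathbb Ew_j,\qquad\rho_j(y)=\mathbb E[w_j\mid Y_1=y]-\pi_j(p),\qquad\bar h_j=h_j-\textstyle\int h_jp,\qquad S=\sqrt{\ell/n}.$$
*There are $a_{ij}\ge0$ with $a:=\sum_{i\ne j}a_{ij}\le1$ such that, with $\phi_j=\sum_{i\ne j}a_{ij}(\bar h_j-\bar h_i)$,*
$$\sum_j\|\rho_j\|_2\le CS,\qquad\sum_j|\rho_j-\phi_j|\le4\eta\sum_j|\rho_j|+C\eta S\quad\text{pointwise}.\tag{4}$$
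*In particular, $\big\|\sum_j|\rho_j-\phi_j|\big\|_2\le C\eta S$ and $\big\|\sum_j|\phi_j|\big\|_2\le CS$.*

*Proof.* After adjusting $\alpha_j$, we may replace $h_j$ by $\bar h_j-\bar h_1$. Then $\int h_jp=0$, and both $|h_j|$ and $|h_i-h_j|$ are at most $2\eta$.

Draw an index $J$ from the weights. The observations are independent and enter symmetrically, so $I(J;Y_1)\le(\log N)/n$. Given $J=j$, the density of $Y_1$ relative to $p$ is $1+\rho_j/\pi_j\le e^4$. On $[0,e^4]$ we have $(x-1)^2\le C(x\log x-x+1)$. Hence $\sum_j\|\rho_j\|_2^2/\pi_j\le CS^2$, and Cauchy–Schwarz gives the first bound.

Fix $y$, and let $q(t)$ be the probability vector proportional to $\exp\{\alpha_j+th_j(y)+\sum_{l\ge2}h_j(Y_l)\}$. Let $\mathrm{Var}_t$ be the variance of $j\mapsto h_j(y)$ under $q(t)$. Differentiation gives
$$q_j'=\sum_iq_iq_j(h_j-h_i),\qquad\sum_jq_j'h_j=\mathrm{Var}_t,\qquad\sum_j|q_j''|\le2\,\mathrm{Var}_t .$$
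Set $a_{ij}=\mathbb Eq_i(0)q_j(0)$, $\tilde\rho_j(y)=\mathbb E[q_j(1)-q_j(0)]$ and $v(y)=\mathbb E\int_0^1\mathrm{Var}_t\,dt$. Then
$$\sum_j|\tilde\rho_j-\phi_j|\le2v,\qquad v=\sum_j\tilde\rho_jh_j,\qquad\rho_j=\tilde\rho_j-\int\tilde\rho_jp .$$
Since $\int h_jp=0$, we get $\int vp=\sum_j\int\rho_jh_jp\le C\eta S$. Since $\int\phi_jp=0$, we then get $\sum_j|\int\tilde\rho_jp|\le2\int vp\le C\eta S$. Combining this with $v\le2\eta\sum_j|\tilde\rho_j|$ proves the second bound. ∎

**Lemma C.3 (Local smoothness).** *Let $\vartheta$ be uniform on $\Theta$ and let $r>0$ be small.*

*(a) For a Hilbert–Schmidt operator $A$ on $L^2$, there are subspaces $U_\vartheta\subset\operatorname{range}A$ of dimension at most $C$ with*
$$\mathbb E\sup_{|\theta-\vartheta|\le2r}\operatorname{dist}(Ap_\theta,U_\vartheta)^2\le Cr^{d+1}\|A\|_{\rm HS}^2 .$$

*(b) Let $d\ge3$ and $1\le L\le1/r$. Let $f=\pm(p_{\vartheta+t}-p_\vartheta)$, where the sign and $t$ are measurable functions of $\vartheta$ and $|t|\le2r$. Let $f^>$ be the part of its Fourier series with $|\omega|>L$. Then $\Gamma_f=\mathbb E[f^>\otimes f^>]$ satisfies*
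$$\|\Gamma_f\|_{\rm op}\le Cr^2L^{1-d},\qquad\|\Gamma_f\|_{\rm HS}\le Cr^2L^{1-d/2}.$$

*Proof.* For a Hilbert-valued periodic function $F(\theta)=\sum_{\omega\in\mathbb Z^d}F_\omega e^{2\pi i\omega\cdot\theta}$,
$$\mathbb E\sup_{|t|\le2r}\|F(\vartheta+t)\|^2\le C\sum_\omega(1+r|\omega|)^{d+1}\|F_\omega\|^2 .\tag{5}$$
To see this, multiply $u\mapsto F(\vartheta+ru)$ by a fixed smooth cutoff and apply the embedding $H^{(d+1)/2}(\mathbb R^d)\subset L^\infty$. Integrating $\vartheta$ over the whole torus removes the cross terms.

On the torus, the $p_\theta$ are translates of one function, whose squared Fourier coefficients are at most $C(1+|\omega|)^{-d-1}$ [19].

(a) Take $F(\theta)=Ap_\theta$. Then $\sum_\omega(1+|\omega|)^{d+1}\|F_\omega\|^2\le C\|A\|_{\rm HS}^2$. By (5), the part with $|\omega|>1/r$ obeys the claimed bound. Let $U_\vartheta$ be spanned by the Taylor coefficients at $\vartheta$, up to degree $d$, of the other part. Applying (5) to the derivatives of order $d+1$ bounds the expected squared supremum of the remainder by
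$$Cr^{2d+2}\sum_{|\omega|\le1/r}|\omega|^{2d+2}\|F_\omega\|^2\le Cr^{d+1}\|A\|_{\rm HS}^2 .$$

(b) Split $f^>=f_1+f_2$ at frequency $1/r$. The second-moment operators satisfy $\Gamma_f\preceq2\Gamma_1+2\Gamma_2$. For a test function $\varphi$, apply (5) to the gradient of the middle-frequency part of $\theta\mapsto\langle p_\theta,\varphi\rangle$, and to its high-frequency part. This gives
$$\mathbb E\langle f_1,\varphi\rangle^2\le Cr^2\sum_{|\omega|>L}|\omega|^{1-d}|\hat\varphi_\omega|^2,\qquad\mathbb E\langle f_2,\varphi\rangle^2\le Cr^{d+1}\|\varphi\|_2^2 .$$
The operator bound follows from $rL\le1$. Since $d\ge3$, we also get $\|\Gamma_1\|_{\rm HS}^2\le Cr^4L^{2-d}$. Finally $\operatorname{tr}\Gamma_2\le\mathbb E\|f\|_2^2\le Cr$, so $\|\Gamma_2\|_{\rm HS}^2\le Cr^{d+2}\le Cr^4L^{2-d}$. ∎

## Appendix D: Proofs of Theoretical Guarantees

### Proof of Theorem 3.1

**Step 1: localization.** Put $r=\sqrt{\delta\delta_*}$ if $d=1$, and $r=\ell^{-4}\delta_*$ if $d\ge2$. Then
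$$\delta/r\to0,\qquad r/\delta_*\to0,\qquad\sqrt n\,r\,\ell^{7/2}\to0,\qquad Mr^{d+1}\to0 .\tag{6}$$
Let $\theta^\star=\vartheta+z$, where $\vartheta$ is uniform on $\Theta$ and $z$ is uniform on the ball of radius $r$, independently of each other and of the particles. The law of $\theta^\star$ is within $O(r)$ of the prior in total variation.

Call particle $j$ *local* if $|\theta_j-\vartheta|\le2r$. Discarding the other particles can only increase the mass within $\delta$ of $\theta^\star$. From now on, weights and sums refer to local particles. If there are none, the mass is zero.

Condition on the particles, $\vartheta$ and $z$. The expected mass is at most
$$\sum_j\pi_j(p_\vartheta)\mathbf 1\{|\theta_j-\vartheta-z|\le\delta\}+\sum_j|\pi_j(p_{\theta^\star})-\pi_j(p_\vartheta)| .$$
The first sum averages over $z$ to at most $(\delta/r)^d$. The second is at most $2$, so it is enough to show that it tends to zero in probability.

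Put $D=p_{\theta^\star}-p_\vartheta$. Along the segment $p=p_\vartheta+tD$, $0\le t\le1$, the derivative of $\pi_j(p)$ is $n\langle\rho_j,D\rangle$. It therefore suffices to prove
$$n\sum_j|\langle\rho_j,D\rangle|=o_P(1)\tag{7}$$
uniformly on the segment. Lemma C.2 applies with high probability, because $4r\le\delta_*$. None of the random bounds below depends on $p$.

**Step 2: removing the leading eigenvalues.** Centre $k$ in both arguments with respect to Lebesgue measure. The resulting kernel is positive semidefinite and bounded by $4$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to at most $1$.

Put $\sigma_m^2=\sum_{i>m}\lambda_i^2$. Choose the least $m\ge0$ with $\sigma_m\le M^{-1/2}$ or $\lambda_{m+1}\le\sigma_m/\ell$. For $i<m$ we have $\sigma_{i+1}^2\le(1-\ell^{-2})\sigma_i^2$, so $m\le\ell^3+1$.

Let $V$ be spanned by the constants and the first $m$ eigenfunctions. Let $A$, with kernel $g$, be the operator left after removing those $m$ terms. Put $\sigma=\max(\sigma_m,M^{-1/2})$. By Mercer's theorem $g$ is positive semidefinite, $|g|\le4$ and $g(x,\cdot)\perp V$. Consequently
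$$\|A\|_{\rm HS}\le\sigma,\qquad\operatorname{tr}A\le1,\qquad\|Af\|_\infty^2\le4\langle Af,f\rangle,\qquad\|g(x,\cdot)\|_2^2\le4\|A\|_{\rm op}.\tag{8}$$
Write $P_V$ for the orthogonal projection onto $V$. Since $\widehat P_j-\widehat P_i$ has total mass zero,
$$(I-P_V)\phi_j=\beta\sum_{i\ne j}a_{ij}A(\widehat P_j-\widehat P_i).\tag{9}$$
Let $\Xi=\max_{j\le N}|A\xi_j|$, with the maximum taken over all particles. It is independent of $\vartheta$, and (3) gives
$$\mathbb E\|\Xi\|_2^2\le C(\ell\sigma^2/M+\ell^2/M^2)\le C\ell^2\sigma^2/M .\tag{10}$$

**Step 3: testing against simulation noise.** We claim that
$$a\beta\sigma=O_P(S\sqrt M).\tag{11}$$
If $\sigma=M^{-1/2}$, this follows from $a\le1$ and part 1 of Assumption A.3.

Otherwise $\|A\|_{\rm HS}=\sigma>M^{-1/2}$ and $\|A\|_{\rm op}\le\sigma/\ell$. Let $Q$ project onto $U_\vartheta^\perp$, with $U_\vartheta$ from Lemma C.3(a), and put $u_j=QA\xi_j$. Each $u_j$ is orthogonal to $V$. By (6),
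$$\max_j\|QAp_{\theta_j}\|_2=o_P(\sigma/\sqrt M).$$

Given $\vartheta$ and the $\theta_j$, the function $u_j$ is an average of $M$ centred copies of $Qg(Z,\cdot)$, where $Z\sim P_{\theta_j}$. By (8), each summand has squared norm at most $16\sigma/\ell$. Its covariance has norm at most $2\sigma^2/\ell^2$. Its expected squared norm is at most $2\sigma^2$, and at least
$$\tfrac23\|QA\|_{\rm HS}^2-\|Ap_{\theta_j}\|_2^2\ge\big(\tfrac23-C\ell^{-2}\big)\sigma^2 .$$
Lemma C.1 applies with $t=3\ell$, since $M\sigma\ge\sqrt M\gg\ell^2$. A union bound shows that with high probability, for all $i\ne j$,
$$\frac{\sigma^2}{2M}\le\|u_j\|_2^2\le\frac{3\sigma^2}M,\qquad|\langle u_i,u_j\rangle|\le\frac{C\sigma^2}{M\sqrt\ell}.$$
Together with (9), these bounds give, with high probability,
$$\sum_j\langle\phi_j,u_j\rangle=\beta\sum_{i\ne j}a_{ij}\big\langle u_j-u_i+QA(p_{\theta_j}-p_{\theta_i}),u_j\big\rangle\ge\frac{a\beta\sigma^2}{3M}.$$

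Since $U_\vartheta$ has bounded dimension, $\|\max_j|u_j|\|_2\le C\|\Xi\|_2$. Lemma C.2, (10) and $\eta\le1/\ell$ therefore give
$$\sum_j\langle\phi_j,u_j\rangle\le CS\max_j\|u_j\|_2+C\eta S\|\Xi\|_2=O_P(S\sigma/\sqrt M).$$
Comparing the last two displays proves (11).

**Step 4: dimensions one and two.** Let $R=\{y:\big||y|-1/4\big|\le2r\}$ and $\chi=\mathbf 1_{\vartheta+R}$. Then $|D|\le\chi$, $|p_{\theta_j}-p_\vartheta|\le\chi$, and $\mathbb E\chi(y)\le Cr$ for every $y$.

Let $(\psi_i)$ be an orthonormal basis of $V$. Lemma C.2 gives $\sum_j|P_V\phi_j|\le CS\sum_i|\psi_i|$. Once $\eta\le1/8$, (4) and (9) give, pointwise,
$$\sum_j|\rho_j|\le2\sum_j|\phi_j|+CS\le CS\Big(1+\sum_i|\psi_i|\Big)+4a\beta\Big(\Xi+\int|g(x,\cdot)|\chi(x)\,dx\Big).$$
We integrate this against $\chi$. Averaging over $\vartheta$ shows that
$$\Big\langle\chi,1+\sum_i|\psi_i|\Big\rangle=O_P(r\ell^3),\qquad\langle\chi,\Xi\rangle=O_P(r\ell\sigma/\sqrt M).$$
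Moreover $\mathbb E\chi(x)\chi(y)\le C(\mathbf 1_R*\mathbf 1_R)(x-y)$. Cauchy–Schwarz then gives
$$\mathbb E\iint|g(x,y)|\chi(x)\chi(y)\,dx\,dy\le C\sigma\kappa,\qquad\kappa=\|\mathbf 1_R*\mathbf 1_R\|_{L^2(\mathbb R^d)}.$$
By (11), the left side of (7) is $O_P(\sqrt n\,r\ell^{7/2}+\sqrt{nM\ell}\,\kappa)$. The first term vanishes by (6).

For $d=1$, Young's inequality gives $\kappa^2\le Cr^3$, so $nM\ell\kappa^2\le C(r/\delta_*)^3\to0$.

For $d=2$, the Fourier decay of circles and discs gives $|\widehat{\mathbf 1_R}(\omega)|\le C\min(r,|\omega|^{-1})(1+|\omega|)^{-1/2}$. Hence $\kappa^2\le Cr^4\log(1/r)$, and $nM\ell\kappa^2\le C\ell^2(r/\delta_*)^4\to0$.

**Step 5: dimensions three and higher.** Put $L=(M/n)^{1/d}$, so that $\delta_*=(nL)^{-1/2}$ and $rL\le1$. Put $\gamma=r^2L^{1-d}$. Let $W$ be the space of trigonometric polynomials with $|\omega|\le L$. Let $P'$ project onto $V+W+AW$, a deterministic space of dimension at most $C\ell^3L^d$. With $D_\perp=(I-P')D=(I-P')D^>$, write
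$$\langle\rho_j,D\rangle=\langle\rho_j,P'D\rangle+\langle\rho_j-\phi_j,D_\perp\rangle+\langle\phi_j,D_\perp\rangle .$$
We bound the contribution of each term to (7).

*First term.* Fourier decay gives $\|P_WD\|_2^2\le Cr^2L$. Lemma C.3(b) gives $\mathbb E\|P'D^>\|_2^2\le C\gamma\ell^3L^d=C\ell^3r^2L$. The contribution is $O_P(nS\ell^{3/2}r\sqrt L)=O_P(\ell^2r/\delta_*)=o_P(1)$.

*Second term.* Since $\|D_\perp\|_2\le C\sqrt r$, the contribution is at most $Cn\eta S\sqrt r=C\sqrt{\ell r/\delta_*}=o(1)$.

*Third term.* By (9) and (11), the contribution is at most
$$O_P\big(\sqrt{nM\ell}/\sigma\big)\cdot\max_j\Big(|\xi_j(AD_\perp)|+|\langle p_{\theta_j}-p_\vartheta,AD_\perp\rangle|\Big).$$
Lemma C.3(b) and (8) give $\mathbb E\|AD_\perp\|_2^2\le C\gamma\sigma^2$ and $\mathbb E\|AD_\perp\|_\infty^2\le C\gamma$. The function $D_\perp$ is independent of the particles, so (3) gives $\max_j|\xi_j(AD_\perp)|=O_P(\ell\sigma\sqrt{\gamma/M})$. This part contributes $O_P(\ell^{3/2}\sqrt n\,r)=o_P(1)$.

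For the other part, condition on $z$ and the particles. Choose $f=\pm(p_{\theta_j}-p_\vartheta)$ to maximize $\langle f,AD_\perp\rangle$, with $f=0$ if no particle is local. Since $D_\perp\perp AW$, we have $AD_\perp\perp W$. Therefore
$$\mathbb E\langle f,AD_\perp\rangle=\mathbb E\langle f^>,A(I-P')D^>\rangle\le\sigma\|\mathbb E[f^>\otimes D^>]\|_{\rm HS}\le\sigma\sqrt{\|\Gamma_f\|_{\rm HS}\|\Gamma_D\|_{\rm HS}} .$$
The last step is Cauchy–Schwarz, applied after expanding the squared norm with an independent copy of $\vartheta$. By Lemma C.3(b), this part contributes
$$O_P\big(\sqrt{nM\ell}\,r^2L^{1-d/2}\big)=O_P\big(\sqrt\ell\,r^2/\delta_*^2\big)=o_P(1).$$
This proves (7) in every dimension. ∎

### Proof of Theorem 3.2

**Step 1: kernel estimates.** The quantities $\|K\|_{\rm op}$, $\|k(\cdot,y)\|_1$ and $\|k(\cdot,y)\|_2^2$ are all at most $Cb^d$. Also $\|K(p_\theta-p_{\theta'})\|_\infty\le Cb^{d-1}|\theta-\theta'|$.

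Since $Mb^d\ge n^c$, Bernstein's inequality on a polynomially fine grid of $y$ gives $\max_j\|K\xi_j\|_\infty\le C\sqrt{b^d\ell/M}$ with high probability. The pairs in Assumption A.3 then satisfy
$$\|h_i-h_j\|_\infty\le C\{(n\delta_*)^{-1}+\ell n^{-1/2}\}=o(\eta).$$
Part 1 of that assumption follows by substitution, and Assumption A.2 is immediate.

Let $t=|\theta-\theta^\star|$ and $\Delta(\theta)=\|P_\theta-P_{\theta^\star}\|_k^2$. With $\mathcal B$ the ball of radius $1/4$, Plancherel's theorem gives
$$\Delta(\theta)=c\,b^d\!\int e^{-2\pi^2b^2|\omega|^2}\sin^2\{\pi\omega\cdot(\theta-\theta^\star)\}\,|\widehat{\mathbf 1_{\mathcal B}}(\omega)|^2d\omega\asymp\frac{b^dt^2}{\max(b,t)}.\tag{12}$$
The upper bound follows from Fourier decay. For the lower bound, restrict to $|\omega|\le L=1/\{2\max(b,t)\}$. Then use radial symmetry and $\int_{|\omega|\le L}|\omega|^2|\widehat{\mathbf 1_{\mathcal B}}|^2\ge cL$, which follows from the Bessel asymptotics of $\widehat{\mathbf 1_{\mathcal B}}$.

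**Step 2: expanding the loss.** Put $\zeta=\widehat P_{\rm obs}-P_{\theta^\star}$, $D_j=P_{\theta_j}-P_{\theta^\star}$ and $t_j=|\theta_j-\theta^\star|$. Up to a term common to all particles, the loss is
$$\Delta(\theta_j)+2(\xi_j-\zeta)(KD_j)+R_j,\qquad R_j=\|\xi_j\|_k^2-1/M-2\xi_j(K\zeta).$$
The following bounds hold for all $j$ simultaneously, with high probability.

We have $\|KD_j\|_2^2\le Cb^d\Delta(\theta_j)$ and $\|KD_j\|_\infty\le Cb^d$. Bernstein's inequality gives
$$|2(\xi_j-\zeta)(KD_j)|\le\Delta(\theta_j)/2+Cb^d\ell/n .\tag{13}$$
Next, $M\,\mathbb E[\|\xi_j\|_k^2\mid\theta_j]=1-O(b^d)$, $\|K\zeta\|_2^2\le Cb^d\|\zeta\|_k^2$, and $\|K\zeta\|_\infty\le\|\zeta\|_k$. Lemma C.1 with $\lambda=Cb^d$ and Bernstein's inequality give
$$|R_j|\le C\Big\{\big(\sqrt{b^d\ell}+b^d\ell\big)/M+\|\zeta\|_k\sqrt{b^d\ell/M}\Big\}.\tag{14}$$
Finally, $N\delta_*^d\to\infty$, so some particle has $t_j\le\delta_*$.

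**Step 3: $d\ge2$.** By Markov's inequality, $\|\zeta\|_k^2\le\ell/n$ with high probability. The last term of (13) and the right side of (14) are then $O(\ell/M)$. By (12), $\Delta\le C/M$ for $t\le\delta_*$. Since $\ell\delta_*\le b$, we also have $\Delta\ge c\ell^2/M$ for $t\ge\ell\delta_*$. The latter particles have total weight at most $N\exp(-c\ell^2+C\ell)\to0$.

**Step 4: $d=1$.** Now $nb\ge n^c$. With high probability, Lemma C.1 gives $\|\zeta\|_k^2\le2/n$, and the grid argument gives $\|K\zeta\|_\infty\le C\sqrt{b\ell/n}$. The last term of (13) is $o(b^2)$. Since $b^3=1/(nM\ell)$, (14) gives $|R_j|\le C\ell b^2$, with $C$ independent of $C_0$. As in Step 3, the particles with $t_j>\ell^2b$ have vanishing total weight.

Couple each simulated object maximally with a draw from $P_{\theta^\star}$, independently across objects. Define $\xi_j^\star$ and $R_j^\star$ from these draws. Given the data, the $R_j^\star$ are i.i.d. and independent of the $\theta_j$. They also obey (14). We have
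$$R_j-R_j^\star=\langle\xi_j-\xi_j^\star,\xi_j+\xi_j^\star\rangle_k-2(\xi_j-\xi_j^\star)(K\zeta).$$
If $t_j\le\ell^2b$, a coupled pair differs with probability at most $C\ell^2b$. The first term has mean $O(b/M)$, and Lemma C.1 with $s^2=C\ell^2b$ bounds it by $C\ell^{3/2}b/M$. Bernstein's inequality bounds the second by $C\ell^2b/\sqrt{nM}$. Both bounds are $o(b^2)$ and hold for all such $j$ with high probability.

Choose $C_0$ so large that, with high probability, every $\Omega_j=\exp\{-R_j^\star/(2\tau^2)\}$ lies in $[N^{-1/16},N^{1/16}]$. This is possible because $\ell\le2\log N$. Clip $\Omega_j$ to this interval, and let $\bar\Omega$ be its mean given the data. By (12) and (13), with high probability,
$$\Pi\big(T_nb<|\theta-\theta^\star|\le\ell^2b\big)\le C\,\frac{\sum_j\Omega_je^{-ct_j/b}\mathbf 1\{t_j>T_nb\}}{\sum_j\Omega_j\mathbf 1\{t_j\le b\}} .$$
The numerator has conditional mean at most $CNb\bar\Omega e^{-cT_n}$. The denominator has conditional mean at least $cNb\bar\Omega$, and its relative variance is at most $CN^{1/4}/(Nb)\to0$. Markov's and Chebyshev's inequalities finish the proof. ∎

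### Proof of Theorem 3.4

**Step 1: the kernel.** Let $\Lambda$ be a large constant and $\varepsilon=\Lambda\log n/n$. For $u\in\Theta\cap n^{-1}\mathbb Z$, put
$$W_u=[u-\tfrac14,\,u-\tfrac14+\varepsilon]\cup[u+\tfrac14-\varepsilon,\,u+\tfrac14],\qquad G_u=\psi\mathbf 1_{W_u}.$$
Here $\psi$ has period $n^{-2}$ and equals $2$ and $-4$ on alternate half-periods. Its mean is $-1$, while the mean of $e^\psi-1$ is a constant $\nu>1$.

Choose disjoint intervals $E_u\subset[0,0.1]$ of length $n^{-3}$, with union $E$. Call an object in $E$ a *pointer*. With orthonormal vectors $\mathbf e_0$ and $(\mathbf e_u)$, define
$$\Phi(x)=\tfrac12\Big\{\mathbf 1_E(x)\,\mathbf e_0+\sum_u\big(\mathbf 1_{E_u}(x)-4n^{-4}G_u(x)\big)\mathbf e_u\Big\}.$$
Then $\|\Phi\|^2\le1/2$ for large $n$. Make $\Phi$ continuous by linear interpolation across its jumps. Do this on a set so small that, with high probability, none of the $(N+1)n$ objects falls in it. Put $s=(1-\|\Phi\|^2)^{1/2}$ and
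$$k_n(x,y)=\langle\Phi(x),\Phi(y)\rangle+s(x)s(y)e^{-(x-y)^2/b^2}.$$
This kernel is continuous and characteristic, and $k_n(x,x)=1$. Choose $b$ so small that, with high probability, the second term is below $n^{-7}$ for all pairs of distinct objects.

**Step 2: the weights.** With high probability the data contain no pointer. Between distinct objects, the kernel is at least $1/4$ for two pointers and $O(n^{-7})$ for two non-pointers. Between a pointer in $E_u$ and a non-pointer $x$, it is $-n^{-4}G_u(x)+O(n^{-7})$.

The diagonal terms of the loss are the same for all particles. Up to a common factor and a uniform factor $1+o(1)$, a batch $Z_1,\dots,Z_n$ therefore has weight

- $1$, if it has no pointer;
- $\exp\{\sum_mG_u(Z_m)-\sum_lG_u(Y_l)\}$, if it has exactly one pointer and that pointer lies in $E_u$;
- at most $\exp\{-n^4/4+O(n^2)\}$, otherwise.

Let $\widetilde w$ equal these values in the first two cases, and $0$ in the third.

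**Step 3: concentration.** Put $m(\theta,u)=nP_\theta(W_u)$ and $m_0=\frac83\Lambda\log n$. The density takes the values $4/3$ and $2/3$, so $m(\theta,u)\le m_0$. Moreover,
$$m(\theta,u)\ge m_0-O(1)\ \text{ if }|\theta-u|\le2/n,\qquad m(\theta,u)\le m_0-\tfrac23\Lambda\log n\ \text{ if }|\theta-u|\ge\varepsilon .$$
By Bernstein's inequality, with high probability $-\sum_lG_u(Y_l)=m(\theta^\star,u)+O(\sqrt\Lambda\log n)$ for all $u$, with an absolute implied constant. Condition on such data.

Since $\int_{E^c}e^{G_u}p_\theta=1+\nu P_\theta(W_u)+O(n^{-2})$, the pointer $u$ contributes
$$\tfrac23n^{-2}\exp\big\{\nu\,m(\theta,u)+m(\theta^\star,u)+O(\sqrt\Lambda\log n)\big\}$$
to $\mathbb E[\widetilde w\mid\theta]$. Taking both $\theta$ and $u$ within $1/n$ of $\theta^\star$ gives
$$\mathbb E\widetilde w\ge n^{-C\sqrt\Lambda}e^{(\nu+1)m_0}.$$
If $|\theta-\theta^\star|>2\varepsilon$, every $u$ is at distance at least $\varepsilon$ from $\theta$ or from $\theta^\star$. Hence
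$$\mathbb E\big[\widetilde w\,\mathbf 1\{|\theta-\theta^\star|>2\varepsilon\}\big]\le1+n^{C\sqrt\Lambda-2\Lambda/3}e^{(\nu+1)m_0}.$$
For large $\Lambda$, we have $\mathbb E\widetilde w\to\infty$, and the last bound is $o(\mathbb E\widetilde w)$.

The same calculation with $2G_u$ gives $\mathbb E\widetilde w^2\le n^{C\Lambda}$. If $N$ is a large enough power of $n$, Chebyshev's inequality makes the total weight $(1+o_P(1))N\,\mathbb E\widetilde w$. Batches with several pointers contribute a negligible amount. By Markov's inequality, the particles with $|\theta_j-\theta^\star|>2\varepsilon$ carry a vanishing share of the total. ∎
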